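# Sufficiency of the maximum principle and uniqueness for some optimal quenching and blowup time problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two time optimal problems are studied, with additive controls taking values in a compact convex set that contains the origin. The first is to minimize the quenching time for the drift $(y_2(1-y_1)^{-\gamma},\,y_1+y_2)$ in the half-plane $y_1<1$. The second is to maximize the blowup time for the drift $|y|^{p-1}y+A(t)y$. Let $0<\gamma\le1$, respectively $p\ge2$. For every bounded control matrix and every initial state with finite optimal time, the optimal trajectory is unique, and it is characterized by Pontryagin's maximum principle with an explicit transversality condition. The optimal time is a quasiconvex, respectively quasiconcave, function of the initial state. For $p\ge 2$ and a symmetric control set, the minimal blowup time is quasiconcave too. Both thresholds are sharp: each conclusion fails for a suitable control matrix if $\gamma>1$, or if $1<p<2$ and the dimension is at least two. The quenching results also fail for $\gamma=1$ in the half-plane $y_1>1$.

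## 1. Introduction.

We study the controlled system
$$
\begin{cases} y'(t)=F(t,y(t))+B(t)u(t), & t>0,\\ y(0)=y_0\in\Omega\end{cases}\tag{1.1}
$$
in the following two cases:
$$
\Omega=\{y\in\mathbb R^2\mid y_1<1\},\qquad F=\begin{pmatrix}y_2(1-y_1)^{-\gamma}\\ y_1+y_2\end{pmatrix},\qquad \gamma>0;\tag{Q}
$$
$$
\Omega=\mathbb R^n,\qquad F=|y|^{p-1}y+A(t)y,\qquad p>1.\tag{B}
$$
Our standing assumptions are:

**(S1)** The set $U\subset\mathbb R^m$ is compact and convex, and $0\in U$.

**(S2)** The matrix functions $A(\cdot)$ and $B(\cdot)$ are bounded and measurable on $[0,+\infty)$.

Let $\mathscr U$ be the set of measurable functions $u:[0,+\infty)\to U$. The maximal solution of (1.1) in $\Omega$ is denoted by $y(\cdot;y_0,u)$, and its interval of existence by $[0,T(y_0,u))$. A finite $T(y_0,u)$ is a quenching time in case (Q), where $y_1\to1$, and a blowup time in case (B), where $|y|\to+\infty$. Put
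$$
\mathscr P_{ad}=\{(T,y,u)\mid u\in\mathscr U,\ y=y(\cdot;y_0,u),\ T=T(y_0,u)<+\infty\},
$$
$$
V^-(y_0)=\inf_{u\in\mathscr U}T(y_0,u),\qquad V^+(y_0)=\sup_{u\in\mathscr U}T(y_0,u).
$$

**Problem (QT).** In case (Q), find $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}$ with $\bar t=V^-(y_0)$.

**Problem (BT).** In case (B), find $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}$ with $\bar t=V^-(y_0)$.

**Problem (BS).** In case (B), find $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}$ with $\bar t=V^+(y_0)$.

For $\gamma=1$ and $A=0$, Problems (QT) and (BT) are the two examples of Lou, Wen and Xu [8]. They were introduced by Lin [5] and by Lin and Wang [6], respectively. Both [5] and [8] also admit initial states with $y_1>1$. Maximal blowup times were studied by Barron and Liu [1] for autonomous systems. Lou and Wang [7] treated a non-autonomous class containing (B).

These works establish existence and the maximum principle. The terminal condition in [5, 7, 8] is that the adjoint state $\psi$ tends to zero. For quenching, it is obtained when $\bar y_2(\bar t)>0$. For blowup, it holds for every solution of the adjoint equation, and [7] adds a sign condition on $\langle\psi,\bar y\rangle$ under an interiority assumption.

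We ask the converse question: *does the maximum principle determine the optimal trajectory?* To our knowledge, this has not been considered for these problems. The Hamiltonians are not concave in the state, so Mangasarian's theorem [9] does not apply. Neither do convexity results based on closeness to a linear system, such as [3], since the nonlinear term dominates near the final time.

The answer depends on the exponent.

* For Problem (QT) with $0<\gamma\le1$, and for Problem (BS) with $p\ge2$, it is affirmative whenever the optimal time is finite. The optimal trajectory is unique, and the maximum principle with a suitable transversality condition is necessary and sufficient (Theorems 3.4 and 4.3). No smallness or rank condition is imposed. The case $\bar y_2(\bar t)=0$, in which $\psi\to0$ can fail, is included.
* In the same ranges, $V^-$ is quasiconvex in case (Q) and $V^+$ is quasiconcave in case (B). If $p\ge2$ and $U=-U$, the value $V^-$ of Problem (BT) is quasiconcave as well (Theorem 4.4).
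* Each of these statements has a counterexample for every $\gamma>1$, and for every $p\in(1,2)$ when $n\ge2$. For $\gamma=1$ there are counterexamples on the side $y_1>1$ (Theorem 5.3).

Thus the quenching model of [5, 8] has exactly the critical exponent, and the two sides of its singular line behave differently.

**Remark 1.1.** Uniqueness cannot hold in general for Problem (BT). If $U=-U$ and $y_0=0$, optimal trajectories occur in pairs $\pm\bar y$.

Our proofs follow the hyperplane through $\bar y(t)$ orthogonal to $\psi(t)$, and use concavity of the Hamiltonian only on that hyperplane. This device is not new; to our knowledge it goes back to Blagodatskikh [2]. What we show is that, for (Q) and (B), this concavity follows from the position of the hyperplane relative to one fixed point, and that the maximum principle preserves this position backward in time.

Section 2 collects facts about extremals. Sections 3 and 4 treat quenching and blowup. The counterexamples are constructed in Section 5.

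## 2. Extremals and Their Limits.

We give $\mathscr U$ the weak star topology of $L^\infty$. By (S1), it is compact and metrizable. The first lemma is standard (compare [7, Lemma 2.1]).

**Lemma 2.1.** *Let $z_k\to z$ in $\Omega$, $u_k\to u$ in $\mathscr U$, and $S<T(z,u)$. Then $S<T(z_k,u_k)$ for large $k$, and $y(\cdot;z_k,u_k)\to y(\cdot;z,u)$ uniformly on $[0,S]$.*

*Proof.* The integrals $\int_0^tB(u_k-u)\,ds$ tend to zero uniformly on $[0,S]$, and $F$ is Lipschitz in $y$ near the limiting arc. Apply Gronwall's inequality. ∎

In particular, $T$ is lower semicontinuous. Hence $V^-(y_0)$ is attained and positive.

Let $\bar y=y(\cdot;y_0,\bar u)$, and let $DF$ denote the Jacobian in $y$. We call $(\bar y,\bar u,\psi)$ an *extremal* on an interval if $\psi$ is a nontrivial solution of
$$
\psi'=-DF(t,\bar y)^\top\psi\tag{2.1}
$$
there, and
$$
\langle\psi(t),B(t)\bar u(t)\rangle=\max_{u\in U}\langle\psi(t),B(t)u\rangle\quad\text{a.e.}\tag{2.2}
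$$
Since $0\in U$, every extremal satisfies
$$
\langle\psi,B\bar u\rangle\ge0\quad\text{a.e.}\tag{2.3}
$$

We use the classical maximum principle in the following form. Suppose that $S<T(y_0,\bar u)$, that $h$ is $C^1$ near $\bar y(S)$, and that $\bar u$ maximizes $h(y(S;y_0,u))$ over a neighborhood of $\bar u$ in $\mathscr U$. Then (2.2) holds on $[0,S]$ for the solution of (2.1) with $\psi(S)=\nabla h(\bar y(S))$.

**Lemma 2.2.** *Let $(y^k,u^k,\psi^k)$ be extremals on $[0,t_k]$ with $y^k(0)=y_0$ and $|\psi^k(0)|=1$. Suppose that $u^k\to\bar u$ and $t_k\to\bar t$, where $0<\bar t\le T(y_0,\bar u)\le+\infty$. Then, along a subsequence, $(y^k,\psi^k)\to(\bar y,\psi)$ locally uniformly on $[0,\bar t)$, and $(\bar y,\bar u,\psi)$ is an extremal there.*

*Proof.* Choose a subsequence on which $\psi^k(0)$ converges. Convergence follows from Lemma 2.1 and (2.1), and $|\psi(0)|=1$. For $S<\bar t$ and $u\in\mathscr U$, we pass to the limit in $\int_0^S\langle\psi^k,B(u^k-u)\rangle\,dt\ge0$. This gives (2.2). ∎

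Finally, let $\psi$ solve (2.1), and let $y$ be another trajectory, with control $u$. Throughout the paper we write
$$
w(t)=\langle\psi(t),y(t)-\bar y(t)\rangle .
$$
Differentiation gives
$$
w'=\big\langle\psi,\,F(t,y)-F(t,\bar y)-DF(t,\bar y)(y-\bar y)\big\rangle+\langle\psi,B(u-\bar u)\rangle.\tag{2.4}
$$
For an extremal, the last term is nonpositive.

## 3. Sufficiency and Uniqueness for Optimal Quenching Time.

This section concerns case (Q). We write $x=1-y_1$ and $\bar x=1-\bar y_1$. Inequalities between vectors are componentwise. We begin with the quenching rate and a monotonicity property, related to the one used in [8] for Example 1.

**Lemma 3.1.** *Let $\gamma>0$, and let $y$ be a trajectory whose maximal interval is $[t_0,T)$, with $T<+\infty$.*

*(i) The limit $y_2(T)$ exists, $x(t)\to0$ as $t\to T^-$, and*
$$
\lim_{t\to T^-}\frac{x(t)^{\gamma+1}}{T-t}=(\gamma+1)y_2(T).\tag{3.1}
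$$
*In particular, $y_2(T)\ge0$.*

*(ii) If $\hat y$ is a trajectory in $\Omega$ with the same control and $\hat y(t_0)>y(t_0)$, then $\hat y$ quenches strictly before $T$.*

*Proof.* (i) The function $N=\max(x,1)+|y_2|$ satisfies $N'\le CN$ a.e. Hence $y$ is bounded and $y_2$ is Lipschitz. Moreover,
$$
(x^{\gamma+1})'=-(\gamma+1)\big(y_2+x^\gamma(Bu)_1\big)
$$
is bounded. So $x$ has a limit, which is zero by maximality. Integration gives (3.1).

(ii) The difference $d=\hat y-y$ solves a linear system with positive off-diagonal coefficients. Thus $d>0$ while both trajectories exist, and $d_2'=d_1+d_2>0$. Suppose that $\hat y$ exists on $[t_0,T)$. Then $0<\hat x<x$, so $\hat y$ quenches at $T$, and (3.1) gives $\hat y_2(T)\le y_2(T)$. This is impossible, since $d_2$ is positive and increasing. ∎

The adjoint equation is
$$
\psi_1'=-\gamma\bar y_2\bar x^{-\gamma-1}\psi_1-\psi_2,\qquad \psi_2'=-\bar x^{-\gamma}\psi_1-\psi_2.\tag{3.2}
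$$
Let $P=(1,0)^\top$, the point at which both the numerator and the denominator of $F_1$ vanish. Set
$$
\mu=\langle\psi,P-\bar y\rangle=\psi_1\bar x-\psi_2\bar y_2 .
$$
From (1.1) and (3.2),
$$
\mu'=-\gamma\psi_1\bar y_2\bar x^{-\gamma}-\psi_2-\langle\psi,B\bar u\rangle.\tag{3.3}
$$
Our transversality condition is
$$
\psi(t)>0,\qquad\langle\psi(t),P-\bar y(t)\rangle>0,\qquad t\in[0,\bar t).\tag{3.4}
$$
By the next lemma, it only needs to be checked near $\bar t$.

**Lemma 3.2.** *Let $\gamma>0$, and let $(\bar y,\bar u,\psi)$ be an extremal on $[0,t_1]$ with $\psi(t_1)\ge0$ and $\mu(t_1)\ge0$. Then $\psi>0$ and $\mu>0$ on $[0,t_1)$.*

*Proof.* In reversed time, (3.2) has positive off-diagonal coefficients. Since $\psi(t_1)\ne0$, we get $\psi>0$ on $[0,t_1)$.

Suppose that $\mu(t_0)\le0$ for some $t_0<t_1$. Then $\bar y_2(t_0)>0$. Let $t_2\le t_1$ be maximal such that $\bar y_2>0$ on $[t_0,t_2)$. By (2.3) and (3.3), $\mu$ is strictly decreasing there, so $\mu(t_2)<0$. This forces $\bar y_2(t_2)>0$, and hence $t_2=t_1$. But $\mu(t_1)\ge0$, a contradiction. ∎

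The main step is the following comparison.

**Lemma 3.3.** *Let $0<\gamma\le1$ and $\bar t=T(y_0,\bar u)\le+\infty$. Let $(\bar y,\bar u,\psi)$ be an extremal on $[0,\bar t)$ satisfying (3.4). If $z\in\Omega$ and $\langle\psi(0),z-y_0\rangle\le0$, then*
$$
T(z,u)\ge\bar t,\qquad\forall u\in\mathscr U.
$$
*If $T(z,u)=\bar t<+\infty$, then $y(\cdot;z,u)=\bar y$.*

*Proof.* **Step I.** Let $y$ be any trajectory, starting at any time $t_0<\bar t$. The first term on the right of (2.4) equals $\psi_1R$, where
$$
R=y_2(x^{-\gamma}-\bar x^{-\gamma})+\gamma\bar y_2\bar x^{-\gamma-1}(x-\bar x).
$$
For fixed $t$, define
$$
\varphi(\xi)=\psi_1\xi^{1-\gamma}-\mu\,\xi^{-\gamma},\qquad\xi>0 .
$$
This function is strictly concave, because $0<\gamma\le1$, $\psi_1>0$ and $\mu>0$. Therefore
$$
E=\varphi(\bar x)+\varphi'(\bar x)(x-\bar x)-\varphi(x)\ge0,
$$
with equality only if $x=\bar x$. The identities
$$
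\psi_2y_2=\psi_1x-\mu+w,\qquad \varphi'(\bar x)=\psi_1\bar x^{-\gamma}-\gamma\psi_2\bar y_2\bar x^{-\gamma-1}
$$
give $\psi_2R=(x^{-\gamma}-\bar x^{-\gamma})w-E$. Consequently,
$$
w'\le\frac{\psi_1}{\psi_2}\Big[(x^{-\gamma}-\bar x^{-\gamma})\,w-E\Big].\tag{3.5}
$$

The coefficient of $w$ is continuous while both trajectories exist. So $w(t_0)\le0$ implies $w\le0$ on their common interval. If $y$ quenched at some $S<\bar t$, Lemma 3.1(i) would give
$$
\lim_{t\to S^-}w(t)=\mu(S)+\psi_2(S)y_2(S)>0 .
$$
Hence no trajectory with $w(t_0)\le0$ quenches before $\bar t$. This proves the first assertion.

**Step II.** Let $T(z,u)=\bar t<+\infty$ and $y=y(\cdot;z,u)$. Suppose that $w(t_0)<0$ for some $t_0$. Start a trajectory at time $t_0$ from $y(t_0)+\varepsilon(1,1)^\top$, with control $u$. For small $\varepsilon>0$, Step I shows that it does not quench before $\bar t$. This contradicts Lemma 3.1(ii).

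Thus $w\equiv0$. By (3.5), $E\equiv0$, so $x\equiv\bar x$. Then $w\equiv0$ and $\psi_2>0$ give $y_2\equiv\bar y_2$. ∎

**Theorem 3.4.** *Consider case (Q) with $0<\gamma\le1$, and assume (S1)–(S2).*

*(i) A triple $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}$ solves Problem (QT) if and only if there is a $\psi$ satisfying (2.1), (2.2) and (3.4) on $[0,\bar t)$.*

*(ii) If $V^-(y_0)<+\infty$, there is exactly one optimal trajectory. In particular, $B\bar u$ is unique up to a null set.*

*(iii) If $y_0$ lies strictly between two distinct points $z',z''\in\Omega$, then*
$$
V^-(y_0)\le\max\{V^-(z'),V^-(z'')\},
$$
*with strict inequality when $V^-(y_0)<+\infty$. In particular, the states that can be quenched by a given time form a convex set.*

*Proof.* Put $V=V^-(y_0)\le+\infty$. We first construct an extremal that satisfies (3.4) and has lifespan $V$.

Let $0<t_k<V$ and $t_k\to V$. Every trajectory from $y_0$ exists on $[0,t_k]$. By Lemma 2.1, some $u^k\in\mathscr U$ maximizes $y_1(t_k;y_0,u)$. The classical maximum principle gives an extremal $(y^k,u^k,\psi^k)$ with $|\psi^k(0)|=1$ and with $\psi^k(t_k)$ a positive multiple of $(1,0)^\top$. By Lemma 3.2, $\psi^k>0$ and $\mu^k>0$ on $[0,t_k)$.

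Passing to a subsequence and using Lemma 2.2, we obtain an extremal $(\bar y,\bar u,\psi)$ on $[0,V)$ with $\psi\ge0$ and $\mu\ge0$. Lemma 3.2 makes both inequalities strict.

Suppose that $T(y_0,\bar u)>V$. Then $V$ is finite, and Lemma 2.1 gives $y^k_1(t_k)\to\bar y_1(V)<1$. However, an optimal trajectory $y^*$ exists, and $y_1^k(t_k)\ge y_1^*(t_k)\to1$. Hence $T(y_0,\bar u)=V$.

We now apply Lemma 3.3. With $z=y_0$, it gives the sufficiency in (i). Applied to the extremal just constructed, it gives (ii). Every optimal control $u$ then satisfies $Bu=B\bar u$ a.e., so the same $\psi$ serves for $u$. This proves the necessity in (i).

In (iii), one of the points $z',z''$ satisfies $\langle\psi(0),z-y_0\rangle\le0$. Apply Lemma 3.3 to this point and a control attaining $V^-$ there. ∎

Next we compare (3.4) with the terminal condition of [5, 8].

**Proposition 3.5.** *Let $\gamma>0$, and let $(\bar y,\bar u,\psi)$ be an extremal on $[0,\bar t)$ that quenches at $\bar t$ with $\bar y_2(\bar t)>0$. Then (3.4) is equivalent to*
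$$
\lim_{t\to\bar t^-}\psi(t)=0,\qquad (1-\bar y_1(t))\,\psi_1(t)>0\ \text{ for } t \text{ near }\bar t.\tag{3.6}
$$

*Proof.* Assume (3.4). Then $\psi_1'\le-\gamma\bar y_2\bar x^{-\gamma-1}\psi_1$, and $\int^{\bar t}\bar y_2\bar x^{-\gamma-1}dt=+\infty$ by (3.1). So $\psi_1\to0$. Near $\bar t$ we have $0<\psi_2<\psi_1\bar x/\bar y_2$, so $\psi_2\to0$ too.

Assume (3.6). By (3.2), $e^t\psi_2$ decreases strictly to zero near $\bar t$, so $\psi_2>0$ there. By (3.3), $\mu$ then decreases strictly to zero near $\bar t$. Lemma 3.2 gives (3.4). ∎

So for $\gamma=1$, $y_1<1$ and $\bar y_2(\bar t)>0$, the necessary conditions of [5, 8] become sufficient once the sign of $\psi_1$ is prescribed.

**Remark 3.1.** The case $\bar y_2(\bar t)=0$ does occur, and the condition $\psi\to0$ may then be impossible. Take $\gamma=1$, $y_0=(0,-1)^\top$, $U$ the closed unit disc, and
$$
B(t)u=\big(2,\ 2\max(1-t,0)\big)^\top u_1 .
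$$
The control $\bar u=(1,0)^\top$ gives $\bar y=(t,t-1)^\top$ and $\bar t=1$. It is optimal, because the system is cooperative and $Bu\le B\bar u$ for every $u\in\mathscr U$.

Suppose that $\psi$ solves (3.2) and tends to zero. Put $N(t)=\sup_{[t,1)}|\psi_2|$. From $((1-t)\psi_1)'=-(1-t)\psi_2$ we get $|\psi_1(t)|\le\frac12(1-t)N(t)$. The second equation of (3.2) then gives $N(t)\le\frac32(1-t)N(t)$. Hence $\psi\equiv0$.

## 4. Sufficiency and Uniqueness for Optimal Blowup Time.

We turn to case (B). Set $q=p-1$ and $g(y)=|y|^q$. Choose $M$ such that $\|A(t)\|+|B(t)u|\le M$ for all $t\ge0$ and $u\in U$. Let $R_0=\max(1,2M)^{1/q}$.

**Lemma 4.1.** *Let $p>1$. If $|y(t_0)|\ge R_0$, then $|y|$ increases after $t_0$, and $y$ blows up no later than $t_0+2|y(t_0)|^{-q}/q$. Every trajectory with finite lifespan $T$ satisfies*
$$
\lim_{t\to T^-}q(T-t)|y(t)|^q=1.\tag{4.1}
$$
*The map $T:\mathbb R^n\times\mathscr U\to(0,+\infty]$ is continuous.*

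*Proof.* Where $|y|\ge1$, we have
$$
\big|(\log|y|)'-|y|^q\big|\le M,\tag{4.2}
$$
that is, $|(|y|^{-q})'+q|\le qM|y|^{-q}$. This proves the first two assertions. The first assertion and Lemma 2.1 give upper semicontinuity of $T$. Lower semicontinuity is already known. ∎

The origin now plays the role of $P$. For a solution $\psi$ of (2.1), put $\mu=-\langle\psi,\bar y\rangle$. Since $g(y)y$ is $C^1$ and homogeneous of degree $q+1$,
$$
\mu'=-q\,g(\bar y)\mu-\langle\psi,B\bar u\rangle.\tag{4.3}
$$
Wherever $\bar y\ne0$, we substitute $\langle\psi,y\rangle=w-\mu$ in (2.4) and obtain
$$
w'=\big(g(y)-g(\bar y)\big)w-\mu E+\langle\psi,B(u-\bar u)\rangle,\tag{4.4}
$$
where now
$$
E=g(y)-g(\bar y)-\langle\nabla g(\bar y),y-\bar y\rangle .
$$
If $p\ge2$, then $g$ is convex and $E\ge0$. The transversality condition for Problem (BS) is
$$
\lim_{t\to\bar t^-}\kappa(t)=1,\qquad\text{where }\ \kappa=-\frac{\langle\psi,\bar y\rangle}{|\psi|\,|\bar y|}.\tag{4.5}
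$$

**Lemma 4.2.** *Let $p\ge2$ and $\bar t=T(y_0,\bar u)<+\infty$. Let $(\bar y,\bar u,\psi)$ be an extremal on $[0,\bar t)$ satisfying (4.5). If $\langle\psi(0),z-y_0\rangle\le0$, then $T(z,u)\le\bar t$ for every $u\in\mathscr U$. Equality implies $y(\cdot;z,u)=\bar y$.*

*Proof.* By (4.5), $\mu>0$ near $\bar t$. By (2.3) and (4.3), the function $\mu\exp\big(q\int_0^tg(\bar y)\,ds\big)$ is nonincreasing. Hence $\mu>0$ and $\bar y\neq0$ on $[0,\bar t)$.

Let $y=y(\cdot;z,u)$. By (4.4), $w\le0$ while both trajectories exist. Put $\rho=-w/\mu\ge0$. Since $q\ge1$, (4.3) and (4.4) give
$$
\rho'\ge\big(g(y)+(q-1)g(\bar y)\big)\rho+E\ge E\ge0.\tag{4.6}
$$
Also,
$$
|y|\ge-\frac{\langle\psi,y\rangle}{|\psi|}=(1+\rho)\,\kappa\,|\bar y|.\tag{4.7}
$$
As $\kappa|\bar y|\to+\infty$, the trajectory $y$ cannot exist beyond $\bar t$.

Suppose that $T(z,u)=\bar t$. Then $|y|/|\bar y|\to1$ by (4.1), so $\rho\to0$ by (4.7). Since $\rho$ is nonnegative and nondecreasing, $\rho\equiv0$. Hence $w\equiv0$, and $E\equiv0$ by (4.6).

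If $q>1$, strict convexity of $g$ gives $y=\bar y$. If $q=1$, then $E=0$ means that $y=\lambda\bar y$ with $\lambda\ge0$. In that case $0=w=(1-\lambda)\mu$ gives $\lambda=1$. ∎

**Theorem 4.3.** *Consider case (B) with $p\ge2$, and assume (S1)–(S2).*

*(i) A triple $(\bar t,\bar y,\bar u)\in\mathscr P_{ad}$ solves Problem (BS) if and only if there is a nontrivial $\psi$ satisfying (2.1) and (2.2) on $[0,\bar t)$, together with (4.5).*

*(ii) If $V^+(y_0)<+\infty$, there is exactly one optimal trajectory.*

*(iii) If $y_0$ lies strictly between two distinct points $z',z''$, then*
$$
V^+(y_0)\ge\min\{V^+(z'),V^+(z'')\},
$$
*with strict inequality when $V^+(y_0)<+\infty$.*

*Proof.* Sufficiency in (i) is contained in Lemma 4.2, and (iii) is trivial if $V^+(y_0)=+\infty$. So let $V=V^+(y_0)<+\infty$. It is enough to construct one extremal that satisfies (4.5) and has lifespan $V$. The remaining assertions then follow from Lemma 4.2, as in the proof of Theorem 3.4.

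Let $0<t_k<V$ and $t_k\to V$. We minimize $|y(t_k;y_0,u)|^2$ over the nonempty open set $\{u\in\mathscr U\mid T(y_0,u)>t_k\}$. By Lemma 4.1, such trajectories are bounded on $[0,t_k]$ by $\max(R_0,|y(t_k)|)$. Lemma 2.1 therefore gives a minimizer $u^k$.

Its trajectory $y^k$ blows up in $(t_k,V]$. Since the right side of (1.1) is bounded on bounded sets, $|y^k(t_k)|\to+\infty$. For large $k$, the classical maximum principle thus gives an extremal with $|\psi^k(0)|=1$ and with $\psi^k(t_k)$ a positive multiple of $-y^k(t_k)$. In particular $\kappa^k(t_k)=1$, and $\mu^k>0$ on $[0,t_k]$ by (2.3) and (4.3).

Along a subsequence $u^k\to\bar u$, and $T(y_0,\bar u)=V$ by continuity. Let $(\bar y,\bar u,\psi)$ be a limiting extremal from Lemma 2.2.

Fix $t<V$ with $|\bar y(t)|>R_0$. For large $k$ we have $|y^k|\ge R_0$ on $[t,t_k]$. On this interval, (4.3), (2.1) and (4.2) give
$$
(\log\mu^k)'\le-q\,g(y^k),\qquad(\log|\psi^k|)'\ge-(q+1)g(y^k)-M,\qquad(\log|y^k|)'\ge g(y^k)-M.
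$$
Thus $(\log\kappa^k)'\le2M$. Integrating and letting $k\to\infty$, we find
$$
e^{-2M(V-t)}\le\kappa(t)\le1 .
$$
This proves (4.5). ∎

The identity (4.4), used with the opposite sign of $\mu$, gives convexity for Problem (BT).

**Theorem 4.4.** *Consider case (B) with $p\ge2$. Assume (S1)–(S2) and $U=-U$. Then $V^-$ is quasiconcave. Equivalently, the states from which no control produces blowup by a given time form a convex set.*

*Proof.* Suppose that $y_0$ lies on the segment $[z',z'']$ and
$$
S=V^-(y_0)<\min\{V^-(z'),V^-(z'')\}.
$$
By compactness and Lemma 2.1, all trajectories from $z'$ and $z''$ are bounded on $[0,S]$ by some $R$. Let $\bar y=y(\cdot;y_0,\bar u)$ blow up at $S$, and choose $t_1\in(0,S)$ with $|\bar y(t_1)|>R$.

Let $\psi$ solve (2.1) with $\psi(t_1)=\bar y(t_1)$. Then $\mu(t_1)<0$. Let $t_0\ge0$ be minimal such that $\mu<0$ on $(t_0,t_1]$. We claim that there is a trajectory $y$ on $[t_0,t_1]$, with control $\bar u$, such that $|y|\le R$ and $w(t_0)\ge0$.

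If $t_0=0$, one of $z',z''$ serves as its initial state. If $t_0>0$, then $\mu(t_0)=0$. Put $z=y(t_0;z',0)$, choose $\sigma=\pm1$ with $\langle\psi(t_0),\sigma z\rangle\ge0$, and take $y(t_0)=\sigma z$. Since $F$ is odd in $y$, the function $\sigma y$ continues a trajectory from $z'$ with the control $\sigma\bar u\in\mathscr U$. So $y$ exists on $[t_0,t_1]$ and $|y|\le R$. The claim is proved.

By (4.4), $w'\ge(g(y)-g(\bar y))w$ on $(t_0,t_1]$. Hence $w(t_1)\ge0$, that is, $\langle\bar y(t_1),y(t_1)\rangle\ge|\bar y(t_1)|^2$. This gives $|y(t_1)|>R$, a contradiction. ∎

**Remark 4.1.** The threshold $p=2$ has a geometric meaning. If $A=0$ and $u=0$, the backward flow for time $t$ sends a body with gauge $h$ to the body with gauge $(h^q+qt|\cdot|^q)^{1/q}$. This is a polar mean in the sense of Firey [4], and such means preserve convexity for $q\ge1$.

## 5. Counterexamples for Some Particular Systems.

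In this section $A=0$, and $U$ is the closed unit ball of $\mathbb R^m$. The control terms will have the form
$$
B(t)u=\beta(t)u_1,\qquad\beta\ \text{piecewise constant with compact support}.\tag{5.1}
$$
Besides (Q) and (B), we consider the other side of the singular line in the model of [5, 8]:
$$
\Omega=\{y\in\mathbb R^2\mid y_1>1\},\qquad F=\big(y_2/(1-y_1),\ y_1+y_2\big)^\top.\tag{Q$'$}
$$
Section 2 and Lemma 3.1(i) hold for (Q′) with the same proofs, taking $\gamma=1$ and $x=|1-y_1|$. Let $\Phi_t$ be the uncontrolled flow, and put $T_0(z)=T(z,0)$.

**Lemma 5.1.** *Consider (Q) with $\gamma\ge1$, or (Q′), or (B). Then $T_0:\Omega\to(0,+\infty]$ is continuous, and it is $C^1$ where it is finite. Along an uncontrolled trajectory $\bar y$ with finite lifespan $\bar t$, the function $\nabla T_0(\bar y)$ is a nontrivial solution of (2.1).*

*In the quenching cases, $\bar y_2(\bar t)>0$, and $\psi=-\nabla T_0(\bar y)$ satisfies (3.6). In case (B), $\psi=\nabla T_0(\bar y)$ satisfies (4.5).*

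*Proof.* In case (B), $T_0(y)=|y|^{-q}/q$, which gives the regularity and (4.5).

In the quenching cases, $x'=-y_2x^{-\gamma}$. If $\bar y_2(\bar t)=0$, then $\bar y_2'\to1$. So $\bar y_2<0$ and $\bar x$ increases just before $\bar t$, which is impossible. Thus $\bar y_2(\bar t)>0$. Near the terminal point we may use $x$ as the independent variable:
$$
\frac{dt}{dx}=-\frac{x^\gamma}{y_2},\qquad\frac{dy_2}{dx}=-\frac{(y_1+y_2)x^\gamma}{y_2}.
$$
The right sides are $C^1$ up to $x=0$. Hence, near that point, $T_0$ is $C^1$ up to $x=0$ and vanishes on $x=0$. By means of the flow, $\{T_0<+\infty\}$ is open and $T_0$ is $C^1$ on it. Lower semicontinuity gives continuity at the remaining points.

In all cases, differentiating $T_0(\Phi_t(z))=T_0(z)-t$ in $z$ and in $t$ gives (2.1) and $\langle\nabla T_0,F\rangle=-1$. In the quenching cases, $\partial_{y_2}T_0\to0$ along $\bar y$. Therefore $\partial_xT_0=(1+o(1))\bar x^\gamma/\bar y_2$, and (3.6) follows. ∎

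The next lemma shows that a failure of concavity on one suitable line already produces counterexamples. Its model is Motzkin's theorem [10]: for a nonconvex closed set in Euclidean space, some point has two nearest points. We put $J=T_0$ when the lifespan is minimized, and $J=-T_0$ when it is maximized.

**Lemma 5.2.** *Consider a system of Lemma 5.1 with $n=2$. Let $I=\{a+rv\mid |r|\le1\}\subset\Omega$ be a segment, and let $\nu\ne0$ be orthogonal to $v$. Suppose that $j=\min_IJ$ is finite and that*

*(a) $J(a\pm v)>j$;*

*(b) $J(y)>j$ for all $y$ in a neighborhood of $I$ with $\langle\nu,y-a\rangle<0$;*

*(c) $F$ is $C^2$ near $a$, and $\langle\nu,D^2F(a)(v,v)\rangle>0$.*

*Then each of the following occurs for some $B$ of the form (5.1).*

*(i) Some initial state has a finite optimal time and two distinct optimal trajectories.*

*(ii) Some non-optimal admissible triple is an extremal, with $\bar y$ uncontrolled and $\psi=-\nabla J(\bar y)$ near its final time.*

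*(iii) The function $V^-$ (for minimization), or $-V^+$ (for maximization), is not quasiconvex.*

*Proof.* **Step I.** Define $G(z)=\min_{|r|\le1}J(z+rv)$. It is finite and continuous near $a$. By (a), there is $\varepsilon>0$ such that, for $z$ near $a$,
$$
J(z+rv)>G(z)\quad\text{whenever }1-\varepsilon\le|r|\le1+\varepsilon .
$$
Hence $G$ is locally constant in the direction $v$. On a small disc about $a$ we can thus write
$$
G(z)=\theta(\langle\nu,z-a\rangle)
$$
with $\theta$ continuous.

The function $\theta$ has no local minimum. Indeed, let $c=z+rv$ realize $G(z)$. Moving $c$ slightly forward or backward along the flow gives points $c'$ arbitrarily near $c$ with $J(c')<J(c)$. Then $G(z+c'-c)<G(z)$.

By (b), $\theta(\ell_-)>\theta(0)$ for some small $\ell_-<0$. Suppose that $\ell<\ell'$ are sufficiently near zero and $\theta(\ell)\le\theta(\ell')$. Then $\theta$ attains its minimum over $[\ell_-,\ell']$ at an interior point, which is impossible. So, after shrinking the disc, $\theta$ is strictly decreasing.

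**Step II.** For small $\delta>0$, put
$$
a_\delta=\Phi_{-\delta}(a),\qquad e=D\Phi_\delta(a_\delta)^{-1}v,\qquad \chi(s)=\langle\nu,\Phi_\delta(a_\delta+se)-a\rangle .
$$
Then $\chi(0)=\chi'(0)=0$, and the second variational equation gives
$$
\chi''(0)=\delta\,\langle\nu,D^2F(a)(v,v)\rangle+o(\delta).
$$
By (c), we can fix $\delta$ with $\chi''(0)>0$. We then multiply $e$ by a small positive constant and redefine $\chi$ accordingly. By Taylor's formula, we may assume that on $|s|\le5/4$ the points $\Phi_\delta(a_\delta+se)$ lie in the disc of Step I, that $\chi$ is convex, and that
$$
\chi(s)<\chi(s')\quad\text{if }\ |s|+\tfrac12\le|s'|\le\tfrac54 .\tag{5.2}
$$

**Step III.** For $\eta>0$, let $t_1=\delta+2\eta$ and
$$
\beta(t)=\begin{cases}e/\eta,&0\le t<\eta,\\ v/\eta,&t_1-\eta\le t<t_1,\\ 0,&\text{otherwise}.\end{cases}
$$
Let $s(u)$ and $r(u)$ be the averages of $u_1$ over the first and second of these intervals. The pair $(s(u),r(u))$ ranges over $[-1,1]^2$. Take $y_0=a_\delta+\lambda e$ with $|\lambda|\le1/4$.

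The drift is bounded near the segments involved, so it contributes $O(\eta)$ on each of the two short intervals. Thus, for small $\eta$, all trajectories exist on $[0,t_1]$, and
$$
y(t_1)=\Phi_\delta\big(a_\delta+(\lambda+s(u))e\big)+r(u)v+O(\eta)\tag{5.3}
$$
uniformly in $\lambda$ and $u$. Since $T(y_0,u)=t_1+T_0(y(t_1))$, the problem is to minimize $J(y(t_1))$.

Let $j_+(\lambda)$, $j_-(\lambda)$ and $j_0(\lambda)$ be the minima of this cost over the compact sets $\{s(u)\ge0\}$, $\{s(u)\le0\}$ and $\{s(u)=0\}$. They are continuous in $\lambda$. By (5.3) and Steps I–II,
$$
j_\pm(\lambda)\to\theta(\chi(\lambda\pm1)),\qquad j_0(\lambda)\to\theta(\chi(\lambda))
$$
uniformly as $\eta\to0$. For small $\eta$ they are therefore finite, and (5.2) gives
$$
j_\pm<j_0\ \text{ on }[-\tfrac14,\tfrac14],\qquad j_+(\tfrac14)<j_-(\tfrac14),\qquad j_-(-\tfrac14)<j_+(-\tfrac14).
$$

At some $\lambda$ we have $j_+=j_-$. There is then one optimal control with $s(u)>0$ and another with $s(u)<0$. Their terms $Bu$ differ, and so do their trajectories. This proves (i).

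At $\lambda=1/4$, a control $\bar u$ realizing $j_-$ is not optimal. Since $s(\bar u)<0$, it is a local minimizer in $\mathscr U$. The classical maximum principle gives an extremal on $[0,t_1]$ with $\psi(t_1)=-\nabla J(\bar y(t_1))$. As $B=0$ afterwards, Lemma 5.1 extends it up to the final time by $\psi=-\nabla J(\bar y)$. This proves (ii).

For (iii), replace $\beta(t)$ by $\beta(t+\eta)$, which removes the first interval. As $\eta\to0$, the function in (iii), evaluated at $a_\delta+se$, tends to $\theta(\chi(s))$ plus a constant. This limit is strictly larger at $s=0$ than at $s=\pm1$. ∎

**Theorem 5.3.** *Let $U$ be the closed unit ball, and consider any one of the following problems:*

*(1) minimal quenching time for (Q), with $\gamma>1$;*

*(2) minimal quenching time for (Q′);*

*(3) maximal blowup time for (B), with $A=0$, $1<p<2$ and $n\ge2$.*

*Then each of the following occurs for some $B$ of the form (5.1).*

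*(i) Some initial state has a finite optimal time and two distinct optimal trajectories.*

*(ii) Some non-optimal admissible triple satisfies (2.1), (2.2) and the transversality condition. That condition is (3.4) in case (1), (3.6) in case (2), and (4.5) in case (3).*

*(iii) In cases (1) and (2), $V^-$ is not quasiconvex. In case (3), $V^+$ is not quasiconcave.*

*Moreover, for the system in (3), $V^-$ fails to be quasiconcave for some $B$ of the form (5.1).*

*Proof.* For (i)–(iii) it suffices, by Lemma 5.1 and Proposition 3.5, to verify the hypotheses of Lemma 5.2.

**I. Case (1).** Consider the line $z(\xi)=(1-\varepsilon\xi,\ \xi-1)^\top$, with normal $\nu=(1,\varepsilon)^\top$. Let $\xi$ range over a compact subset of $(1,+\infty)$, and let $\varepsilon$ be small. Along the uncontrolled trajectory from $z(\xi)$, the component $y_2$ is positive and increasing. The trajectory quenches, and
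$$
(\varepsilon\xi)^{\gamma+1}=(\gamma+1)\int_0^{T_0}y_2\,dt .
$$
Thus $T_0=O(\varepsilon^{\gamma+1})$ and $y_2=\xi-1+o(1)$. Uniformly in $\xi$, we obtain
$$
(\gamma+1)\varepsilon^{-\gamma-1}T_0(z(\xi))\to h(\xi)=\frac{\xi^{\gamma+1}}{\xi-1}\qquad(\varepsilon\to0).
$$

The function $h$ tends to $+\infty$ at both ends of $(1,+\infty)$. Choose $1<\xi_-<2<\xi_+$ with $h(\xi_\pm)>h(2)$ and with midpoint $\xi_0>(\gamma+1)/(\gamma-1)$. For small $\varepsilon$, the segment $I=z([\xi_-,\xi_+])$ satisfies (a).

By (a) and continuity, $T_0\ge j$ on a slightly longer segment. A point $y$ near $I$ with $\langle\nu,y-a\rangle<0$ has the form $c-\sigma(1,1)^\top$, with $c$ on the longer segment and $\sigma>0$. So (b) follows from Lemma 3.1(ii). Finally,
$$
\frac{d^2}{d\xi^2}\langle\nu,F(z(\xi))\rangle=\gamma\varepsilon^{-\gamma}\xi^{-\gamma-2}\big((\gamma-1)\xi-(\gamma+1)\big)
$$
is positive at $\xi_0$. This is (c).

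**II. Case (2).** With $x=y_1-1$, the uncontrolled system is
$$
x'=-y_2/x,\qquad y_2'=1+x+y_2 .
$$
Put $r=\sqrt{25+x^2}$. On the curve $y_2=-2r$ we have $(y_2+2r)'=5+x-2r<0$. So the region $y_2\le-2r$ is forward invariant, and $x$ increases in it. Consequently,
$$
T_0(y)<+\infty\quad\Longrightarrow\quad y_2>-10-2x.\tag{5.4}
$$

Consider the trajectory from $(x,y_2)=(22,-22)$. Initially $y_2'=1$, and $y_2''=y_2'-y_2/x\ge y_2'$ while $y_2\le0$. Also $y_2'\ge1$ when $y_2\ge0$. Thus $y_2'\ge1$ throughout. Since $(x^2)'=-2y_2$, this trajectory quenches at a finite time $S$.

Let $\ell(y)=y_2+x/2$. The set
$$
K=\{y\in\Omega\mid T_0(y)\le S,\ \ell(y)\le-11\}
$$
contains the point just considered. We claim that $K$ is compact. By (5.4), its points satisfy $-10-2x<y_2\le-11-x/2$, so $x>2/3$.

Along a trajectory from $K$, $x$ increases to some value $X$, which is reached when $y_2=0$. Afterwards $x\le X$, and $0\le y_2\le(1+X)(e^\tau-1)$ after a further time $\tau$. Integrating $(x^2)'=-2y_2$ up to the quenching time gives $X^2\le2(1+X)e^S$. So $K$ is bounded. It is closed by the continuity of $T_0$, and the claim follows.

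Put $\ell_0=\min_K\ell\le-11$. Then $T_0>S$ wherever $\ell<\ell_0$. By continuity, $T_0\ge S$ on the half-line $L=\{y\in\Omega\mid\ell(y)=\ell_0\}$, with equality exactly on the nonempty compact set $K\cap L$.

Choose a segment $I\subset L$ that contains $K\cap L$ in its relative interior, and let $\nu=(1/2,1)^\top$. Then (a) and (b) hold with $j=S$. On $L$, the function $\langle\nu,F\rangle$ equals $|\ell_0|/(2x)$ plus an affine function of $x$. This gives (c).

**III. Case (3).** Coordinate planes are invariant for the state and adjoint equations when $\beta$ takes values in them. So we may take $n=2$. Now $0<q<1$ and $J=-|y|^{-q}/q$.

Let $I=\{(1,\xi)^\top\mid-1\le\xi\le\xi_+\}$ with $\xi_+>1$, and let $\nu=(-1,0)^\top$. Conditions (a) and (b) are immediate. Along $I$,
$$
\frac{d^2}{d\xi^2}\langle\nu,F\rangle=q(1+\xi^2)^{q/2-2}\big((1-q)\xi^2-1\big).
$$
This is positive at the midpoint if $\xi_+$ is large, which gives (c).

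**IV. Minimal blowup time.** Again let $n=2$ and $0<q<1$. Put $\delta=1/q$, so that $\Phi_\delta$ maps the open unit disc onto $\mathbb R^2$, with inverse
$$
\Phi_{-\delta}(z)=\frac{z}{(1+|z|^q)^{1/q}} .
$$
For $b>0$, take $\beta=(b/\eta,0)^\top$ on $[\delta,\delta+\eta)$ and $\beta=0$ elsewhere. As in (5.3), for $|y|<1$,
$$
V^-(y)\to\delta+\frac1q\Big(\max_\pm\big|\Phi_\delta(y)\pm(b,0)^\top\big|\Big)^{-q}\qquad(\eta\to0).
$$
Suppose that $V^-$ is quasiconcave for all $b$ and $\eta$. Then so is this limit, and its superlevel set
$$
C_b=\Phi_{-\delta}\big(\{z\mid|z|^2+2b|z_1|\le1\}\big)
$$
is convex. Every $y=\Phi_{-\delta}(z)\in C_b$ satisfies
$$
|2by_1|^q+|y_2|^q=\frac{|2bz_1|^q+|z_2|^q}{1+|z|^q}\le1.\tag{5.5}
$$
The set $C_b$ contains $(0,2^{-1/q})^\top$. It also contains $\Phi_{-\delta}\big((\sqrt{b^2+1}-b,0)^\top\big)=(d_b,0)^\top$, and $2bd_b\to1$ as $b\to+\infty$. Applying (5.5) to convex combinations of these two points and letting $b\to+\infty$, we get
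$$
(1-\sigma)^q+\tfrac12\sigma^q\le1,\qquad\sigma\in(0,1).
$$
Since $q<1$, this is false for small $\sigma$. ∎
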